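\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\EDD}{\mathrm{EDD}}

\title{The Memory--Delay Tradeoff in Bandit Quickest Change Detection with an Unknown Mean Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent reads one of $M$ standard Gaussian streams per time step and keeps $B$ bits of memory between steps. At an unknown time, the mean of one stream shifts by an unknown $\mu$ with $2^{-K}\le|\mu|\le1$. The average run length to false alarm must be at least $\gamma$. Assume that $K$ exceeds an absolute constant and that $\gamma\ge M^2 16^K$. We show that the minimax value of $\mu^2$ times the worst-case detection delay is, up to absolute constants,
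\[
\log\gamma+MK\,\frac{\log(1+b)}{b},\qquad b=\min\{B/M,K\}.
\]
The lower bound holds for every $B$ and every adaptive sampling rule. An explicit algorithm matches it once $B$ is at least a constant times $K\log(M\log\gamma)$. When shifts may be polynomially small in $\gamma$, memory thus decides whether the cost of many streams is additive, $\log\gamma+M\log\log\gamma$, or multiplicative, $M\log\gamma$. Far less memory suffices if the size of the shift is known, or if delay is measured only for a change at time zero. The same law holds for Bernoulli streams, with constants depending on the pre-change mean.
\end{abstract}

\section{INTRODUCTION}

A monitoring device that can read only one of its $M$ inputs at a time must find a change before it can confirm it. Suppose that one mean shifts by $\mu$ and that the mean time to a false alarm must be at least $\gamma$. Reading the streams in turn gives a delay of order $M\log\gamma/\mu^2$. When $\mu$ is known, adaptive sampling reduces the cost of the search to an additive term of order $M$. It does so while storing a single CUSUM statistic \cite{xmm}.

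Kartzman, Hawkins and Hale \cite{khh} ask for an efficient procedure that needs no lower bound on $|\mu|$. Their algorithm runs FOCuS \cite{focus} on every stream, so at time $t$ it stores about $\log t$ candidate change-points per stream. They analyze its delay for a change at time zero. This raises the question of whether such storage is an artifact of their method or is forced by not knowing the size of the change.

We show that it is forced, and we determine how much delay each missing bit costs. Throughout, the shift ranges over $K$ dyadic scales, $2^{-K}\le|\mu|\le1$, where $K$ exceeds an absolute constant and $\gamma\ge M^216^K$. The contributions are the following.
\begin{enumerate}
\item Let $b=\min\{B/M,K\}$. For every procedure with $B$ bits of memory, some shift in the range has worst-case delay at least of order
\[
\frac1{\mu^2}\Big(\log\gamma+MK\frac{\log(1+b)}b\Big).
\]
Sampling, computation and the encoding of memory are unrestricted (Theorem \ref{thm:lower}).
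\item The algorithm \emph{Screen-and-Test} attains this order for all shifts in the range and all change-points, provided $B$ is at least a constant times $K\log(M\log\gamma)$ (Theorem \ref{thm:upper}).
\item The tradeoff requires both the size and the time of the change to be unknown. If $|\mu|$ is known, or if the change occurs at time zero, then $O(K+\log(M\log\gamma))$ bits give delay $O((\log\gamma+M)/\mu^2)$ (Proposition \ref{prop:easy}).
\end{enumerate}

\paragraph*{Related Literature}
Asymptotically optimal sampling rules are known for a specified post-change law \cite{xmm}, for shifts with a known lower bound \cite{xumei}, and for finite parameter sets \cite{vfm}. Rules based on $\epsilon$-greedy, UCB and Thompson sampling are analyzed in \cite{gopalan,khh}, \cite{ucb} and \cite{doss}, respectively. To our knowledge, no lower bound in this literature involves memory.

The closest memory lower bounds come from data streams. Braverman, Garg and Woodruff \cite{bgw} show that computing the majorities of many interleaved coin sequences takes logarithmically many bits per sequence; see also \cite{multipass}. Shamir \cite{shamir} bounds how quickly a learner with little memory can find one biased coordinate. In these problems the learner does not choose which data it sees. Our agent does choose, and it can save memory by reading one stream in a long burst. Accounting for such bursts is the main difficulty of our proof. Memory limits for stationary bandits are studied in \cite{assadi}, which counts stored arms, and in \cite{batches}, which counts bits and batches.

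We borrow several ideas. Charging memory to the age of the data follows the spirit of \cite{bgw}, and bounding Fisher information by a number of bits follows \cite{barnes}. The choice of a window with few false alarms is from \cite{lai}. The last step of the lower bound adapts Farrell's argument for tests of power one \cite{farrell}. The algorithm combines cyclic sequential tests as in \cite{xmm} with rate-monotonic scheduling \cite{liu}.

\paragraph*{Notation}
We write $[M]=\{1,\dots,M\}$. Time intervals consist of integers, $\log$ is the natural logarithm, and $\Phi$ is the standard normal distribution function. The symbols $c,C$ denote positive absolute constants that may change between occurrences. Constants with subscripts are absolute and fixed unless stated otherwise. We write $x\asymp y$ if $cy\le x\le Cy$, and $\E[Y;F]$ for $\E[Y\one_F]$.

\section{PROBLEM FORMULATION AND BACKGROUND}

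\subsection{Problem Formulation}
At time $t\ge1$ the agent chooses a stream $A_t\in[M]$ and receives $X_t$. Under $\Prb_{m,\nu,\mu}$, the conditional law of $X_t$ given the past and $A_t$ is $\mathcal N(\mu,1)$ if $t>\nu$ and $A_t=m$. Otherwise it is $\mathcal N(0,1)$. Under $\Prb_\infty$ it is always $\mathcal N(0,1)$.

A \emph{$B$-bit procedure} has a state $W_t$ in a set of at most $2^B$ elements, where $B\ge1$. It evolves by
\[
A_t=a_t(W_{t-1},U),\qquad W_t=f_t(W_{t-1},X_t,U).
\]
Here $a_t$ and $f_t$ are arbitrary measurable maps and $U$ is an independent uniform seed. Thus the clock, randomness and computation within a step are free. One state is an absorbing alarm state, $W_0$ is a fixed different state, and $\tau$ is the time of the alarm. The case $B=\infty$ means that $W_t$ may hold the entire history.

As in \cite{khh}, we use the delay criterion of Pollak \cite{pollak},
\[
\EDD(\mu)=\max_{m\in[M]}\ \sup_{\nu\ge0}\ \E_{m,\nu,\mu}[\tau-\nu\mid\tau>\nu],
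\]
where $\nu$ ranges over the values with $\Prb_\infty(\tau>\nu)>0$. The natural unit of time for a shift $\mu$ is $\mu^{-2}$, which leads to the following problem.

\begin{problem}\label{prob:main}
Determine
\[
V=\inf\ \sup_{2^{-K}\le|\mu|\le1}\mu^2\,\EDD(\mu),
\]
where the infimum is over $B$-bit procedures with $\E_\infty[\tau]\ge\gamma$.
\end{problem}

\subsection{The Range of Shifts}
\begin{assumption}\label{ass}
$M\ge2$, $K$ is an integer with $K\ge K_0$, and $\gamma\ge M^2 16^K$. Here $K_0$ is a sufficiently large absolute constant.
\end{assumption}
The last condition keeps the relevant delays well below the time to a false alarm. It allows the smallest shift to vanish like a power of $\gamma$. We write
\[
\lambda=\log\gamma,\qquad b=\min\{B/M,K\},\qquad \Lambda=\lambda+MK\,\frac{\log(1+b)}{b}.
\]
Assumption \ref{ass} gives $K\le\lambda$. Since $\log(1+b)/b$ is decreasing and at most $1$, we also have $M\le\Lambda\le2M\lambda$.

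\section{THE SCREEN-AND-TEST ALGORITHM}\label{sec:alg}

Testing every stream at every scale takes little memory, but it multiplies the search time by $K$. The algorithm therefore spends its memory on a coarse screen, whose samples serve all scales at once, and tests only the streams that the screen flags.

Only the signs $Y_t\in\{\pm1\}$ of the observations are used. Let $n=4\lceil C_1\Lambda/M\rceil$ for a large constant $C_1$. For each \emph{scale} $k\in\{0,\dots,K+1\}$, time is cut into consecutive \emph{$k$-periods} of length $T_k=2Mn4^k$. These partitions are nested.

\paragraph*{Screening}
At odd times the streams are read in turn, so each receives $n4^k$ screening samples per $k$-period. They are split into $\lceil M/g\rceil$ groups of size at most $g=\lceil20K/b\rceil$. Put $\Delta_k=n2^k/4$. Each group keeps the sum $S$ of all its screening signs modulo $16\Delta_{K+1}$. For each $k$, it also keeps the value that the digit $\lfloor S/\Delta_k\rfloor \bmod 16$ had at the start of the current $k$-period.

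When a $k$-period ends, the streams of a group are \emph{$k$-flagged} for the next period exactly when this digit has moved by an amount outside $\{-2,\dots,2\}$ modulo $16$. Initially all streams are flagged. If $b<1$ or $\lambda>MK$, screening is switched off: nothing is stored for it, and all streams remain flagged.

\paragraph*{Tests}
To \emph{round to $r$ bits} is to replace a positive number by one of its two neighbors in the grid $\{2^e(1+i2^{-r}):e\in\mathbb Z,\ 0\le i<2^r\}$, at random and without changing the mean. Put
\[
e_k=2^{-k-1},\qquad N_k=\lceil8\lambda4^k\rceil,\qquad w=\lceil\log_2(T_0+K+1)\rceil .
\]
A \emph{$k$-test} of a stream in direction $d\in\{\pm1\}$ starts from $R=1$. For each sign $Y$ that it reads, it multiplies $R$ by $1+de_kY$ and rounds to $k+w$ bits. It then raises the alarm if $R\ge\gamma$. Otherwise it is \emph{dismissed} if $R\le1/20$, or if an independent coin with success probability $1/(100N_k)$ succeeds.

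\paragraph*{Scheduling}
A \emph{$k$-job} starts with each $k$-period. It runs $k$-tests in both directions on the $k$-flagged streams, one after another, and is finished when all of them have been dismissed. Smaller scales have priority. Interrupted tests are stored at reduced precision, as shown in Algorithm \ref{alg}.

\begin{algorithm}[ht]
\caption{Screen-and-Test}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Inputs:} $M,K,B,\gamma$
\For{$t=1,2,\dots$ until an alarm}
\If{$t$ is odd}
\State Take the next screening sample
\Else
\State Give one sample to the unfinished job of smallest scale (if none, ignore the sample)
\EndIf
\If{a period ends at $t$}
\State Let $j$ be the largest scale whose period ends
\State For $k\le j$: update the $k$-flags, discard the $k$-job, and start a new one
\State For $k>j$: round the value $R$ of the current $k$-test to $k-j+w$ bits
\EndIf
\EndFor
\end{algorithmic}
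\end{algorithm}

\section{PERFORMANCE GUARANTEES}

Section \ref{sec:gauss} states the two main bounds, Section \ref{sec:bern} transfers them to other distributions, and Section \ref{sec:opt} draws the consequences. The proofs are in the appendix.

\subsection{Gaussian Results}\label{sec:gauss}

\begin{thm}\label{thm:lower}
Under Assumption \ref{ass}, let $1\le B\le\infty$. For every $B$-bit procedure with $\E_\infty[\tau]\ge\gamma$, there is a shift $\mu\in\{1,2^{-1},\dots,2^{-K}\}$ such that
\[
\EDD(\mu)\ge c\,\Lambda/\mu^2 .
\]
\end{thm}

The idea of the proof is as follows. A sample can help to detect a shift of size $2^{-i}$ in two ways. It can belong to a burst of about $4^i$ samples from the same stream, or it can be carried in memory for about $M4^i$ steps. The samples and the memory must both be divided among $K$ scales. Hence there is a band of about $1+b$ scales on which the state retains Fisher information about a typical stream only at rate $(1+b)/(MK)$ per step. Adapting to the scales of that band costs a further factor $\log(2+b)$.

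To make this rigorous, we measure bursts by the length of a queue fed by the samples. We then expand the likelihood ratio of the \emph{state} to first order in $\mu$, uniformly over the band.

\begin{thm}\label{thm:upper}
Under Assumption \ref{ass}, let $B\ge C_0K\log(M\lambda)$. Then Screen-and-Test is a $B$-bit procedure, $\E_\infty[\tau]\ge\gamma$, and
\[
\EDD(\mu)\le C\Lambda/\mu^2\qquad\text{for all }2^{-K}\le|\mu|\le1 .
\]
The delay bound holds conditionally on any pre-change history, that is, under the stronger criterion of Lorden \cite{lorden}.
\end{thm}

Two standard simplifications of the problem need far less memory.

\begin{prop}\label{prop:easy}
Under Assumption \ref{ass}, each of the following is achieved with $C(K+\log(M\lambda))$ bits and $\E_\infty[\tau]\ge\gamma$.
\begin{enumerate}
\item[(a)] For one known magnitude $|\mu|\in[2^{-K},1]$: $\EDD(\mu)\le C(\lambda+M)/\mu^2$.
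\item[(b)] For all $m$ and all $2^{-K}\le|\mu|\le1$ at once: $\E_{m,0,\mu}[\tau]\le C(\lambda+M)/\mu^2$.
\end{enumerate}
\end{prop}

\subsection{Bernoulli and Bounded Support Results}\label{sec:bern}

\begin{prop}\label{prop:bern}
Suppose that the observations lie in $[0,1]$, with known pre-change mean $\mu_0\in(0,1)$ and post-change mean $\mu_0+\mu$. Then Theorem \ref{thm:upper} holds when $Y_t$ is a random sign with conditional mean $X_t-\mu_0$. For Bernoulli streams under Assumption \ref{ass}, every $B$-bit procedure with $\E_\infty[\tau]\ge\gamma$ satisfies $\sup_{|\mu|\ge2^{-K}}\mu^2\EDD(\mu)\ge c\Lambda$, where now $c$ and $K_0$ depend on $\mu_0$.
\end{prop}

\subsection{Optimality Properties}\label{sec:opt}

Under the hypotheses of Theorem \ref{thm:upper}, the two theorems solve Problem \ref{prob:main} up to constants: $V\asymp\Lambda$. We now let the smallest shift be about $\gamma^{-1/8}$, so that every fixed shift with $0<|\mu|\le1$ is eventually covered.

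\begin{cor}\label{cor}
Let $K=\lfloor\frac18\log_2\gamma\rfloor$ and $2\le M\le\gamma^{1/4}$, and let $\gamma\to\infty$.
\begin{enumerate}
\item[(a)] If $B\le M$, then $V\ge cM\lambda$.
\item[(b)] If $M\ge\lambda/\log\lambda$, then unlimited memory gives $V\asymp M\log\lambda$. Order $M\lambda$ bits are necessary and sufficient to attain this order.
\item[(c)] If $\sqrt\lambda\le M\le\lambda/\log\lambda$, then unlimited memory gives the single-stream order $V\asymp\lambda$. Order $M^2\log M$ bits are necessary and sufficient to attain it.
\end{enumerate}
\end{cor}

Indeed, $K\asymp\lambda$, and for large $y$ the solution of $b/\log(1+b)=y$ has order $y\log y$. Parts (b) and (c) follow by taking $y\asymp\lambda/\log\lambda$ and $y\asymp M$. In both cases a constant multiple of the stated memory satisfies the hypothesis of Theorem \ref{thm:upper}.

By part (a), no adaptive rule with one bit per stream improves on the order obtained by reading the streams in turn. If also $M\ge C\lambda$, Proposition \ref{prop:easy}(b) shows that $M$ bits give normalized delay $O(M)$ at $\nu=0$. The $\nu=0$ surrogate then understates $V$ by a factor of order at least $\log\gamma$. By part (b), logarithmic storage per stream cannot be avoided in that regime without losing the optimal order.

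\section{CONCLUSION}
Under Assumption \ref{ass} and above a baseline of order $K\log(M\log\gamma)$ bits, one formula gives the order of the minimax delay for every memory budget. Three limits of the result should be noted. The lower bound concerns the least favorable shift in the range, so it does not contradict optimality at a fixed $\mu$ as $\gamma\to\infty$. The constants are not sharp. Below the baseline the lower bound still holds, but we do not know whether it is attained.

\appendix
\section{PROOFS}

\subsection{Basic Facts}

\begin{fact}[Hoeffding's inequality \cite{hoeffding}]\label{f:hoeff}
If $S$ is a sum of at most $n$ independent $\pm1$ variables, then $\Prb(|S-\E S|\ge x)\le2e^{-x^2/(2n)}$ for $x\ge0$.
\end{fact}

\begin{fact}[Maximal ergodic inequality \cite{durrett}]\label{f:max}
If $(y_t)_{t\in\mathbb Z}$ is stationary and nonnegative and $\rho>0$, then $\Prb(\exists n\ge1:y_1+\dots+y_n>\rho n)\le\E[y_1]/\rho$. The same holds for backward sums.
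\end{fact}

\begin{fact}[Martingale inequalities \cite{burkholder}]\label{f:bdg}
Let $d_1,\dots,d_n$ be martingale differences for a filtration $(\mathcal H_p)$, and let $F(y)=\min\{y^4,y\}$. Then
\[
\E F\Big(\max_j\Big|\sum_{p\le j}d_p\Big|\Big)\le C\,\E F\Big(\Big(\sum_pd_p^2\Big)^{1/2}\Big),\qquad
\E\Big|\sum_pd_p\Big|\le C\,\E\Big[\Big(\sum_p\E[d_p^2\mid\mathcal H_{p-1}]\Big)^{1/2}\Big].
\]
\end{fact}
The first bound is the Burkholder--Davis--Gundy inequality. It applies because $F$ is within a factor $4$ of the convex function equal to $y^4$ on $[0,1]$ and to $4y-3$ beyond.

\begin{fact}[Conditional means and information]\label{f:info}
If $\xi\in\mathbb R^M$ satisfies $\E e^{\langle v,\xi\rangle}\le e^{n|v|^2/2}$ for all $v$, then $\E\,|\E[\xi\mid W]|^2\le2n\,I(\xi;W)$ for every finite-valued $W$, where $I$ is mutual information.
\end{fact}
Indeed, the Donsker--Varadhan formula gives $\langle v,\E[\xi\mid W]\rangle\le \mathrm{KL}(P_{\xi|W}\|P_\xi)+n|v|^2/2$. Take $v=\E[\xi\mid W]/n$ and average.

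\subsection{Lower Bound Proofs}

Fix $H=10^4$. The integer $h_0$ is a large absolute constant, and $K_0$ is large relative to $h_0$. The constants $C$ in this subsection depend on neither. We use three functions:
\[
\psi(x)=\begin{cases}x^2,&|x|\le1,\\2|x|-1,&|x|>1,\end{cases}\qquad
\varphi(z)=\min\{z^2,\sqrt z\},\qquad
\omega_i(z)=\min\Big\{\frac z{4^i},\sqrt{\frac{4^i}z}\Big\},
\]
with $\omega_i(0)=\omega_i(\infty)=0$. Note that $4^i\varphi(4^{-i}z)=z\omega_i(z)$.

A \emph{band} $\K$ is a finite set of consecutive nonnegative integers, which we call scales. Summing geometric series gives
\begin{equation}\label{eq:omega}
\omega_\K(z):=\sum_{i\in\K}\omega_i(z)\asymp\min\Big\{\frac z{4^{\min\K}},\,1,\,\sqrt{\frac{4^{\max\K}}z}\Big\}.
\end{equation}

The function $\psi$ is convex. It satisfies $\min\{x^2,|x|\}\le\psi(x)\le\min\{x^2,2|x|\}$ and $\psi(x+y)\le2\psi(x)+2\psi(y)$. For martingale differences $d_p$ and real numbers $x_p,r_p$, we have
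\begin{equation}\label{eq:psi}
\E\psi\Big(\sum d_p\Big)\le8\sum\E\psi(d_p),\qquad
\varphi\Big(\sum(x_p+r_p)^2\Big)\le16\varphi\Big(\sum x_p^2\Big)+16\sum\psi(r_p).
\end{equation}
For the first bound, split $d_p$ according to whether $|d_p|\le1$ and center both parts. Bound one sum in $L^2$ and the other in $L^1$. For the second, use $\varphi(4z)\le16\varphi(z)$ and the subadditive majorant $\min\{z,\sqrt z\}$ of $\varphi$.

\subsubsection*{Products and queues}

\begin{lem}\label{l:prod}
Let $u_1,\dots,u_n\ge-1$ be martingale differences and let $\zeta\le n$ be a stopping time. Then
\[
\E\psi\Big(\prod_{p\le n}(1+u_p)-1-\sum_{p\le\zeta}u_p\Big)\le C\,\E\varphi\Big(\sum_{p\le\zeta}u_p^2\Big)+C\,\Prb(\zeta<n).
\]
\end{lem}
\begin{proof}
Let $D$ be the argument of $\psi$. Let $P_j$ and $S_j$ be the partial products and partial sums. Let $\Xi_j$ be the larger of $\max_{p\le j}|S_p|$ and $(\sum_{p\le j}u_p^2)^{1/2}$, and put $\Xi=\Xi_\zeta$. Define
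\[
\kappa=\zeta\wedge\min\{j:\Xi_j>1/2\},\qquad E=\{\Xi>1/2\}\cup\{\zeta<n\}=\{\Xi_\kappa>1/2\}\cup\{\kappa<n\}.
\]
Off $E$, we have $|\log P_n-S_n|\le\Xi^2\le1/4$, so $\psi(D)\le C\Xi^4$.

The event $E$ is determined at time $\kappa$. Also $P_\kappa\le e^{1/2}(1+\Xi)$, because $P_j\le e^{S_j}\le e^{1/2}$ for $j<\kappa$. Optional stopping gives
\[
\E[\psi(D);E]\le2\E[P_n+1+\Xi;E]=2\E[P_\kappa+1+\Xi;E]\le C\,\E[\Xi;\Xi>1/2]+C\,\Prb(\zeta<n).
\]
Hence $\E\psi(D)\le C\,\E\min\{\Xi^4,\Xi\}+C\,\Prb(\zeta<n)$. Now apply Fact \ref{f:bdg} to the stopped martingale.
\end{proof}

\begin{lem}\label{l:queue}
Let $(y_t)_{t\in\mathbb Z}$ be stationary and nonnegative with $\E y_1\le\bar y$, where $\bar y>0$. Define its \emph{queue}
\[
Q_t=\sup_{s\le t}\sum_{s<r\le t}(y_r-H\bar y)\in[0,\infty].
\]
\begin{enumerate}
\item[(a)] $\Prb(Q_0>0)\le1/H$.
\item[(b)] For each $i$ there is a number $\kappa\in[4^i/2,4^i]$ with $4^i\,\Prb(Q_0\le\kappa<Q_1)\le C\,\E[y_1\omega_i(Q_1)]$.
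\item[(c)] Let $z=y_1+\dots+y_n$. For every band $\K$,
\begin{align*}
\E\big[z\omega_\K(z);\,z\ge4Hn\bar y,\ Q_0\le4^{\max\K}\big]&\le Cn\,\E[y_1\omega_\K(Q_1)],\\
\E\big[z\omega_\K(z);\,z<4Hn\bar y\big]&\le C(n\bar y)^24^{-\min\K}.
\end{align*}
\end{enumerate}
\end{lem}
\begin{proof}
Part (a) is Fact \ref{f:max}.

For (b), put $q=4^i$. The set of $\kappa\in[q/2,q]$ with $Q_0\le\kappa<Q_1$ has length at most $\min\{y_1,q\}$. It is empty unless $q/2\le Q_1\le q+y_1$, and in that case $\min\{y_1,q\}\le2y_1\omega_i(Q_1)$. Take expectations and average over $\kappa$.

For (c), work on the first event. The times $t\in[n]$ with $y_1+\dots+y_t\ge z/2$ contribute at least $z/2$ to $z$. At each of them $z/4\le Q_t\le z+4^{\max\K}$, so $\omega_\K(Q_t)\ge c\,\omega_\K(z)$ by \eqref{eq:omega}. Thus $z\omega_\K(z)\le C\sum_{t=1}^ny_t\omega_\K(Q_t)$, which gives the first bound. The second follows from $\omega_\K(z)\le Cz4^{-\min\K}$.
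\end{proof}

\subsubsection*{A stationary version of the procedure}

Fix a $B$-bit procedure with $\E_\infty\tau\ge\gamma$, and let $T=\lceil\gamma^{3/4}\rceil$. There is an $n_0\ge0$ with $\Prb_\infty(\tau>n_0)>0$ and
\[
\Prb_\infty(\tau\le n_0+T\mid\tau>n_0)\le T/\gamma.
\]
Otherwise $\Prb_\infty(\tau>jT)<(1-T/\gamma)^j$ for all $j\ge1$, which would give $\E_\infty\tau<\gamma$.

Under a new measure $\Prb$, let $(X_t)_{t\in\mathbb Z}$ be i.i.d.\ $\mathcal N(0,1)$. Cut $\mathbb Z$ into epochs of length $T$ with a uniformly random phase. For each epoch, draw an independent copy of $(U,W_{n_0})$ conditioned on $\tau>n_0$. Starting from that copy, run steps $n_0+1,\dots,n_0+T$ of the procedure on the observations of the epoch. This defines $(A_t,W_t)_{t\in\mathbb Z}$. Finally, let $m$ be uniform on $[M]$ and independent of everything else. The whole system is stationary.

Let $\F_t$ be generated by $m$, the phase, all the drawn copies, and $(X_s)_{s\le t}$. Then $A_t$ is $\F_{t-1}$-measurable. For an interval $J=(a,e]$, define
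\[
\Pi_J=\E[\,\cdot\mid\F_a,W_e],\qquad L_J(\mu)=\prod_{t\in J:\,A_t=m}e^{\mu X_t-\mu^2/2},\qquad Z_J(\mu)=\Pi_JL_J(\mu).
\]
Thus $Z_J$ is the likelihood ratio of the state at the end of $J$, given the history at its start.

Let $\Prb_\mu$ have density $L_{(0,t]}(\mu)$ on $\F_t$. For $t\ge0$, let $\mathcal A_t$ be the event that $W_t$ is the alarm state or that $0$ and $t$ lie in different epochs. These events increase with $t$, and
\begin{equation}\label{eq:alarm}
\Prb(\mathcal A_t)\le\frac T\gamma+\frac tT\le\gamma^{-1/5}\quad\text{for }t\le\lambda\sqrt\gamma,
\qquad \EDD(\mu)\ge t\,\Prb_\mu(\mathcal A_t^c).
\end{equation}
To see the last bound, condition on $m$ and the phase. Time $0$ is then step $\nu$ of the procedure for some $\nu>n_0$. The probability of $\mathcal A_t^c$ is at most $\Prb_{m,\nu,\mu}(\tau>\nu+t\mid\tau>n_0)$. Conditioning on $\tau>\nu$ instead can only increase this probability, and Markov's inequality applies.

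\begin{lem}\label{l:tower}
Let $J$ be the union of consecutive intervals $I_p=(a_{p-1},a_p]$, $p\in[n]$. If $Y$ is integrable and $\F_{a_p}$-measurable, then $\Pi_JY=\Pi_J\Pi_{I_p}Y$. Moreover, $Z_J=\Pi_J\prod_pZ_{I_p}$.
\end{lem}
\begin{proof}
Let $\mathcal H_p$ be generated by $\F_{a_{p-1}}$, $W_{a_p}$ and $(X_t)_{t>a_p}$. The later observations are independent of $\F_{a_p}$, so $\E[Y\mid\mathcal H_p]=\Pi_{I_p}Y$. Also, $\mathcal H_p$ contains $\F_{a_0}$ and determines $W_{a_n}$. This proves the first claim.

The variables $Z_{I_{p'}}$ for $p'<p$ and $L_{I_{p'}}$ for $p'>p$ are $\mathcal H_p$-measurable. So in $\Pi_J\prod_pL_{I_p}$ we may replace $L_{I_p}$ by $Z_{I_p}$ for $p=1,\dots,n$ in turn.
\end{proof}

\subsubsection*{Information retained by the state}

From now on, $Q_t$ is the queue of $y_t=\one\{A_t=m\}$ with $\bar y=1/M$. It is $\F_{t-1}$-measurable. Put
\[
\alpha_i=M\,\E[y_1\omega_i(Q_1)].
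\]
This measures the fraction of samples taken in bursts of size about $4^i$. By \eqref{eq:omega}, $\sum_{i\ge0}\alpha_i\le C$.

A \emph{selection} in $J$ is a family of $\F_{t-1}$-measurable indicators $\chi_t\le y_t$, $t\in J$. Its \emph{sum} is $\xi=\sum_{t\in J}\chi_tX_t$. The next lemma is the only place where the size of the state space is used.

\begin{lem}\label{l:fisher}
Let $B<\infty$. There are numbers $\beta_i\ge0$ with $\sum_{i\ge0}\beta_i\le2B/M$ and the following property. Let $0\le j\le j'$, and consider a selection in $J=(0,M4^j]$ with $\chi_t=0$ whenever $Q_t>2\cdot4^{j'}$. Then its sum satisfies
\[
\E(\Pi_J\xi)^2\le C4^j\Big(\beta_j+\sum_{i=j}^{j'}\alpha_i\Big).
\]
\end{lem}
\begin{proof}
Let $\mathsf H_i$ be the conditional entropy of $W_0$ given $\F_{-M4^i}$, and let $\mathsf H_{-1}=0$. The increments $\delta_i=\mathsf H_i-\mathsf H_{i-1}$ are nonnegative and sum to at most $B$. Put $\beta_j=M^{-1}\sum_{i=0}^j2^{i-j}\delta_i$.

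Let $e=M4^j$, $t_{-1}=e$, and $t_i=e-M4^i$ for $0\le i\le j$. The intervals $J_i=(t_i,t_{i-1}]$ partition $J$. Write $\xi=\xi_*+\sum_{i=0}^j\xi_i$, where
\[
\xi_i=\sum_{t\in J_i}\chi_t\one\{Q_t\le4^i\}X_t .
\]
If $t$ is the last time included in $\xi_i$, then $\sum_{t_i<r\le t}y_r\le Q_t+H|J_i|/M$. So $\xi_i$ has at most $(1+H)4^i$ terms.

Evaluate $\xi_i$ at each of the $M$ values of $m$ to obtain a vector in $\mathbb R^M$. Each observation enters at most one coordinate, and that coordinate is chosen predictably. Conditionally on $\F_{t_i}$, the Gaussian exponential martingale therefore shows that the vector satisfies the hypothesis of Fact \ref{f:info} with $n=(1+H)4^i$. The vector is $\F_{t_{i-1}}$-measurable, so by stationarity its conditional mutual information with $W_e$ is at most $\delta_i$. Since $m$ is uniform and independent of the procedure,
\[
\E(\Pi_J\xi_i)^2\le\E\big(\E[\xi_i\mid\F_{t_i},W_e]\big)^2\le2(1+H)4^i\delta_i/M .
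\]
The Minkowski and Cauchy--Schwarz inequalities now give $\E(\Pi_J\sum_i\xi_i)^2\le C4^j\beta_j$.

Every time $t$ included in $\xi_*$ satisfies $e-t+1<MQ_t$ and $Q_t\le2\cdot4^{j'}$. By orthogonality, stationarity and \eqref{eq:omega},
\[
\E\xi_*^2\le\E\big[y_1\min\{e,MQ_1\};\,Q_1\le2\cdot4^{j'}\big]\le C4^j\sum_{i=j}^{j'}\alpha_i.\qedhere
\]
\end{proof}

Lemma \ref{l:fisher} controls only the term of $Z_J(\mu)$ that is linear in $\mu$. The following definition also keeps track of the remainder.

\begin{definition}
A \emph{linearization} consists of a band $\K\subseteq\{0,\dots,K\}$, a block length $\ell$ dividing $M4^{\min\K}$, an event $G\in\F_0$, and a selection in $I=(0,\ell]$ that is empty off $G$. With $\xi$ its sum, put
\[
s=\Pi_I\xi,\qquad r^{(i)}=\one_G\big(Z_I(2^{-i})-1\big)-2^{-i}s .
\]
A subscript $p\in\mathbb Z$ denotes the translate of an object to $I_p=((p-1)\ell,p\ell]$. The linearization has \emph{cost} $\theta>0$ if
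\begin{align}
\E s^2+\sum_{i\in\K}4^i\,\E\psi(r^{(i)})+4^{\max\K}\,\Prb(G_1\setminus G_2)&\le\theta\ell/M,\label{eq:L1}\\
\sum_{i\in\K}\Big(\alpha_i+\frac{\beta_i}{1+B/M}\Big)&\le\theta.\label{eq:L2}
\end{align}
\end{definition}
The sequences $s_p$ and $r_p^{(i)}$ are stationary martingale differences for $(\F_{p\ell})$, and $G_p\in\F_{(p-1)\ell}$. The next lemma lowers the cost by passing to longer blocks and a narrower band.

\begin{lem}\label{l:coarse}
Consider a linearization with $k$ scales, cost $\theta$ and event $G$. Let $h$ be an integer with $\max\{h_0,B/M\}\le h\le k/4$. Then there is a linearization with $h$ scales and cost
\[
C\big(\theta h/k+\theta^24^{-h}\big),
\]
whose event $G'$ satisfies $\Prb(G'^c)\le\Prb(G^c)+2/H$.
\end{lem}
\begin{proof}
Let $Q'_p$ be the queue of $(s_p^2)$ with $\bar y=\theta\ell/M$. Put
\[
\alpha_i'=\frac M\ell\,\E[s_1^2\omega_i(Q_1')],\qquad\rho_i=\frac M\ell\,4^i\,\E\psi(r^{(i)}).
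\]
Then $\sum_{i\in\K}(\alpha_i'+\rho_i)\le C\theta$.

\emph{Construction.} Fix $j$ with $\{j,\dots,j+2h\}\subseteq\K$. We choose it at the end. Put
\[
j'=j+2h,\qquad q=4^{j'},\qquad\K'=\{j+h+1,\dots,j'\},\qquad\ell'=M4^j,\qquad n=\ell'/\ell,\qquad J=(0,\ell'].
\]
Let $\kappa$ and $\kappa'$ be the thresholds that Lemma \ref{l:queue}(b) gives at scale $j'$ for $Q$ and $Q'$. Set
\[
G'=G_1\cap\{Q_0\le\kappa\}\cap\{Q_0'\le\kappa'\}.
\]
Lemma \ref{l:queue}(a) gives the bound on $\Prb(G'^c)$.

On $G'$, let $\zeta$ be the largest $p\le n$ such that $G_1,\dots,G_p$ all occur. Off $G'$, let $\zeta=n$. This is a stopping time for $(\F_{p\ell})$. On $G'$, take the union of the old selections in $I_1,\dots,I_\zeta$ and split it according to whether $Q_t\le2q$ or $Q_t>2q$. Off $G'$, let both parts be empty. Both parts are selections in $J$; call their sums $\xi'$ and $\xi''$. The new linearization consists of $\K'$, $\ell'$, $G'$ and the first part.

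\emph{The linear term and the exceptional events.} Lemma \ref{l:fisher} gives
\begin{equation}\label{eq:c1}
\E(\Pi_J\xi')^2\le C4^j\Big(\beta_j+\sum_{i=j}^{j'}\alpha_i\Big).
\end{equation}
The event $\{\zeta<n\}$ requires $G_p\setminus G_{p+1}$ for some $p\in[n]$. The event $G_1'\setminus G_2'$ requires either this or an upward crossing of one of the two thresholds during $J$. A union bound, \eqref{eq:L1} and Lemma \ref{l:queue}(b) give
\begin{equation}\label{eq:c2}
q\,\Prb(\zeta<n)+q\,\Prb(G_1'\setminus G_2')\le C4^j\big(\theta4^{j'-\max\K}+\alpha_{j'}+\alpha'_{j'}\big).
\end{equation}

\emph{The remainder.} Let $i\in\K'$, $\mu=2^{-i}$, and $u_p=\one_{G'}(Z_{I_p}(\mu)-1)$. On $G'$, we have $u_p=\mu s_p+r_p^{(i)}$ for $p\le\zeta$. Since $G'\cap\{p\le\zeta\}\in\F_{(p-1)\ell}$, Lemma \ref{l:tower} shows that the new remainder is
\[
r'^{(i)}=\Pi_J\Big[\Big(\prod_{p\le n}(1+u_p)-1-\sum_{p\le\zeta}u_p\Big)+\one_{G'}\sum_{p\le\zeta}r_p^{(i)}+\mu\xi''\Big].
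\]
Let $z=\sum_{p=1}^ns_p^2$. Jensen's inequality, Lemma \ref{l:prod} and \eqref{eq:psi} give
\[
\E\psi(r'^{(i)})\le C\big(\E[\varphi(\mu^2z);G']+n\,\E\psi(r^{(i)})+\Prb(\zeta<n)+\mu\,\E|\xi''|\big).
\]
Multiplying by $4^i$ and summing over $\K'$ yields
\begin{equation}\label{eq:c3}
\sum_{i\in\K'}4^i\,\E\psi(r'^{(i)})\le C\Big(\E[z\omega_{\K'}(z);G']+4^j\sum_{i\in\K'}\rho_i+q\,\Prb(\zeta<n)+\sqrt q\,\E|\xi''|\Big).
\end{equation}
Apply Lemma \ref{l:queue}(c) to $Q'$, for which $n\bar y=\theta4^j$. This gives
\[
\E[z\omega_{\K'}(z);G']\le C4^j\Big(\theta^24^{-h}+\sum_{i\in\K'}\alpha_i'\Big).
\]
For the last term of \eqref{eq:c3}, let $N=\sum_{t\in J}y_t$. The sum $\xi''$ has at most $N$ terms. It is empty unless $Q_0\le q$ and $N>q$. Since $q\ge4H4^j$, Fact \ref{f:bdg} and Lemma \ref{l:queue}(c) for the band $\{j'\}$ give
\[
\sqrt q\,\E|\xi''|\le C\,\E[N\omega_{j'}(N);\,N>q,\ Q_0\le q]\le C4^j\alpha_{j'} .
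\]

\emph{Choice of $j$.} Recall that $\ell'/M=4^j$. By \eqref{eq:c1}--\eqref{eq:c3} and the last two displays, the new linearization has cost
\[
C\Big(\beta_j+\sum_{i=j}^{j+2h}\Big(\alpha_i+\frac{\beta_i}{1+B/M}+\alpha_i'+\rho_i\Big)+\theta4^{j+2h-\max\K}+\theta^24^{-h}\Big).
\]
There are $k-2h\ge k/2$ admissible values of $j$. Each scale occurs in at most $2h+1$ of the sums, and $\sum_{j\in\K}\beta_j\le(1+h)\theta$ by \eqref{eq:L2}. So the average cost over $j$ is at most $C(\theta h/k+\theta^24^{-h})$, and some $j$ attains this bound.
\end{proof}

\subsubsection*{From low information to long delay}

\begin{lem}\label{l:lil}
Suppose that a linearization has $h\ge h_0$ scales and $\Prb(G^c)\le4/H$. Suppose also that it satisfies \eqref{eq:L1} with $(\log h)/K\le\theta\le h$. Then some $i\in\K$ satisfies
\[
\EDD(2^{-i})\ge c\,4^iM(\log h)/\theta .
\]
\end{lem}
\begin{proof}
Put $\eta=\theta\ell/M$, $x=(\log h)/20$, and $v_p=\E[s_p^2\mid\F_{(p-1)\ell}]$. Let $\sigma$ be the least $n\ge0$ such that one of the following holds:
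\[
\mathcal A_{n\ell}\text{ occurs},\qquad G_{n+1}\text{ fails},\qquad \sum_{p=1}^{n+1}v_p>H\eta(n+1).
\]
This is a stopping time for $(\F_{n\ell})$, and it does not depend on the scale.

For $i$ in the middle third of $\K$, put
\[
n_i^-=\lfloor4^i/(H\eta)\rfloor,\qquad n_i=\lfloor x4^i/(H\eta)\rfloor .
\]
Since $\eta\le h4^{\min\K}$ and $h_0$ is large, $n_i\ge n_i^-\ge1$. Also $n_i\ell\le KM4^K\le\lambda\sqrt\gamma$. By \eqref{eq:alarm}, \eqref{eq:L1} and Fact \ref{f:max},
\[
\Prb(\sigma\le n_i)\le\gamma^{-1/5}+\frac4H+n_i\eta4^{-\max\K}+\frac1H\le\frac6H .
\]

Each integer lies in at most $1+\log_4x$ of the intervals $(n_i^-,n_i]$. Together with \eqref{eq:L1}, this shows that some $i$ in the middle third satisfies
\[
\Prb(n_i^-<\sigma\le n_i)+4^i\,\E\psi(r^{(i)})/\eta\le Cx/h .
\]
Fix this $i$. Write $\mu=2^{-i}$, $r_p=r_p^{(i)}$, $Z_p=Z_{I_p}(\mu)$, and $\pi_p=\E[\psi(r_p)\mid\F_{(p-1)\ell}]$. Let $\sigma'$ be the least $n\ge0$ with $\sum_{p=1}^{n+1}\pi_p>h^{-1/2}$, and let $\bar\sigma=\sigma\wedge\sigma'$. Markov's inequality gives $\Prb(\sigma'\le n_i)\le Cx^2h^{-1/2}$. Hence
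\begin{equation}\label{eq:null}
\Prb(\bar\sigma\le n_i^-)\le7/H,\qquad\Prb(n_i^-<\bar\sigma\le n_i)\le Cx^2h^{-1/2}.
\end{equation}

We transfer these bounds to the measure $\tilde\Prb$ with density $\prod_{p=1}^{n_i}Z_p$. On the predictable event $\{p\le\bar\sigma\}$ we have $Z_p=1+\mu s_p+r_p$, and therefore
\begin{align*}
\E[Z_p\one\{|r_p|>1\}\mid\F_{(p-1)\ell}]&\le2\pi_p+\mu\sqrt{v_p\pi_p},\\
\E[Z_p^2\one\{|r_p|\le1\}\mid\F_{(p-1)\ell}]&\le1+3\pi_p+2\mu^2v_p .
\end{align*}
The second line uses $Z^2=2Z-1+(Z-1)^2$. On every path, the sums over $p\le n\wedge\bar\sigma$ satisfy $\sum\pi_p\le h^{-1/2}$ and $\sum v_p\le H\eta n$.

Let $D$ be the event that $|r_p|>1$ for some $p\le n_i\wedge\bar\sigma$. The first line and the Cauchy--Schwarz inequality give
\[
\tilde\Prb(D)\le2h^{-1/2}+x^{1/2}h^{-1/4}.
\]
Let $\hat Z_n=\prod_{p\le n\wedge\bar\sigma}Z_p\one\{|r_p|\le1\}$. By the second line, $\hat Z_n^2\exp(-\sum_{p\le n\wedge\bar\sigma}(3\pi_p+2\mu^2v_p))$ is a supermartingale. Thus $\E\hat Z_n^2\le\exp(1+2\mu^2H\eta n)$. Apply the Cauchy--Schwarz inequality to the two events in \eqref{eq:null}, with $n=n_i^-$ and $n=n_i$ respectively:
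\[
\tilde\Prb(\bar\sigma\le n_i)\le\tilde\Prb(D)+\sqrt{7e^3/H}+\sqrt{Ce^{1+2x}x^2h^{-1/2}}\le\frac12 .
\]
The last step holds for large $h_0$, because $\sqrt{7e^3/H}<0.12$ and $e^{2x}=h^{1/10}$.

The event $\mathcal A_{n_i\ell}$ is determined by $\F_0$ and $W_{n_i\ell}$. By Lemma \ref{l:tower}, it has the same probability under $\Prb_\mu$ and $\tilde\Prb$. It is contained in $\{\bar\sigma\le n_i\}$. So \eqref{eq:alarm} gives $\EDD(\mu)\ge n_i\ell/2\ge x4^iM/(4H\theta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
It suffices to prove the bound for each of the two terms of $\Lambda$.

For $t=\lfloor\lambda/10\rfloor$ we have $\E L_{(0,t]}(1)^2\le e^t$. By the Cauchy--Schwarz inequality and \eqref{eq:alarm}, $\Prb_1(\mathcal A_t)\le\gamma^{-1/20}\le1/2$. Hence $\EDD(1)\ge c\lambda$.

For the second term, start from the linearization with $\K=\{0,\dots,K\}$, $\ell=1$, $G$ the sure event, and $\chi_1=y_1$. Then $\E s^2\le1/M$. For $\mu=2^{-i}$,
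\[
\E\psi(r^{(i)})\le(e^{\mu^2}-1-\mu^2)/M\le\mu^4/M .
\]
So \eqref{eq:L1} holds with $\theta=C$. If $B<\infty$, then \eqref{eq:L2} also holds with $\theta=C$.

Suppose first that $B/M\ge K/32$, including the case $B=\infty$. Lemma \ref{l:lil} gives a shift with $\mu^2\EDD(\mu)\ge cM\log K$. This is enough because $K\log(1+b)/b\le32\log(1+K)$.

Otherwise $b=B/M$. Put $h=\max\{h_0,\lceil b\rceil\}\le K/16$ and $h_1=\max\{4h,\lceil\log K\rceil\}\le K/4$. Lemma \ref{l:coarse} gives a linearization with $h_1$ scales and cost $Ch_1/K$, since $4^{-h_1}\le1/K$. A second application gives one with $h$ scales and cost
\[
C\Big(\frac hK+\frac{h_1^24^{-h}}{K^2}\Big)\le\frac{Ch}K .
\]
Its event fails with probability at most $4/H$. Lemma \ref{l:lil} with $\theta=Ch/K$ now gives a shift with
\[
\mu^2\EDD(\mu)\ge cMK\frac{\log h}h\ge cMK\frac{\log(1+b)}b.\qedhere
\]
\end{proof}

\subsection{Algorithm Proofs}

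We return to the notation of Section \ref{sec:alg}. Rounding never crosses a power of two, so the value of a test always lies in $[1/64,4\gamma]$.

\begin{lem}\label{l:test}
Consider a $j$-test whose signs satisfy $\E[dY]=a$. The following hold conditionally on the history at its start.
\begin{enumerate}
\item[(a)] Its expected number of samples is at most $100N_j$. If $a\le e_j/4$, it is at most $C4^j$.
\item[(b)] Suppose that $a\ge2e_j$. Suppose also that the precisions $r$ of its roundings up to and including its $N_j$-th sample always satisfy $\sum4^{-r}\le1/2$. Then it is dismissed with probability at most $0.11$.
\end{enumerate}
\end{lem}
\begin{proof}
Write $e=e_j\le1/2$. The first bound in (a) follows from the dismissal coin. If $a\le e/4$, then
\[
\E\log(1+deY)=\tfrac12\log(1-e^2)+a\,\mathrm{artanh}(e)\le-e^2/5,
\]
because $\mathrm{artanh}(e)\le1.1e$. Unbiased rounding can only lower the mean of $\log R$. Since $\log R\ge-\log64$, optional stopping bounds the expected number of samples by $5(\log64)/e^2$.

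In case (b),
\[
\E\frac1{1+deY}=\frac{1-ae}{1-e^2}\le1-e^2 .
\]
If $R$ is rounded to $R'\in\{x_0,x_1\}$ at precision $r$, then
\[
\E[R/R'\mid R]=\frac{R(x_0+x_1-R)}{x_0x_1}\le1+\frac{(x_1-x_0)^2}{4x_0x_1}\le1+4^{-r}.
\]
Divide $1/R$ by $1-e^2$ for each sample and by $1+4^{-r}$ for each rounding. The result is a nonnegative supermartingale, and the rounding factors have product at most $\exp(1/2)<1.65$.

A dismissal requires one of three events. First, $R\le1/20$ within the first $N_j$ samples. By the maximal inequality, this has probability at most $1.65/20$. Second, the test takes $N_j$ samples and still has $R<\gamma$. This has probability at most $1.65\gamma(1-e^2)^{N_j}\le1.65/\gamma\le0.01$. Third, one of the first $N_j$ coins succeeds. This has probability at most $0.01$. The sum is below $0.11$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
\emph{Memory.} If screening is on, then $\Lambda\le2MK$ and $n\le16C_1K$. Each group uses at most $\lceil\log_2(8n2^K)\rceil+5(K+2)\le10K$ bits, since $K\ge K_0$. Screening therefore uses at most $10K(M/g+1)\le B/2+10K$ bits.

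For each job, its status, stream, direction and the exponent of $R$ take $C\log(M\lambda)$ bits. It remains to count the mantissas. Let $k_1<\dots<k_s$ be the scales of the unfinished jobs. The first mantissa takes $k_1+w$ bits.

For $i>1$, job $k_i$ has received no sample since the current $k_{i-1}$-period began. At that moment its value was either reset to $1$ or rounded to at most $k_i-k_{i-1}+w$ bits. Later roundings use finer grids and leave it unchanged. The mantissa lengths therefore telescope to at most $K+1+(K+2)w$.

Since $w\le C\log(M\lambda)$, the total is at most $B/2+CK\log(M\lambda)$, even if a clock modulo $T_{K+1}$ is counted. This is at most $B$ when $C_0$ is large.

\emph{False alarms.} Let $\Sigma_t$ be the sum of the current or final values of all tests that have taken a sample by time $t$. Under $\Prb_\infty$, updates and roundings preserve conditional means. At most one test enters the sum per step, with initial value $1$. So $\Sigma_t-t$ is a supermartingale, and $\Sigma_\tau\ge\gamma$ on $\{\tau<\infty\}$. Optional stopping and Fatou's lemma give $\E_\infty\tau\ge\gamma$.

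\emph{Delay.} After the change, the mean of the signs of the changed stream has absolute value $\epsilon=2\Phi(|\mu|)-1\ge|\mu|/2$. Choose $k\le K+1$ with $2^{-k}\le\epsilon<2^{1-k}$. Consider two consecutive $k$-periods after the change, and condition on the history before them. We show that an alarm occurs by their end with probability at least $1/2$. For the analysis, let screening continue after an alarm.

Suppose that screening is on. In a $j$-period, the increment of a group sum consists of at most $gn4^j$ independent signs. By Fact \ref{f:hoeff} and $g\le21K/b$, it differs from its mean by more than $\Delta_j$ with probability at most
\[
p:=2\exp\Big(-\frac n{32g}\Big)\le2(1+b)^{-C_1/168}\le\frac1{10b},
\]
provided $C_1\ge1000$.

An increment of absolute value at most $2\Delta_j$ never raises a flag. One of absolute value in $[3\Delta_j,9\Delta_j]$ always does. At scale $k$, the mean increment of the changed group has absolute value in $[4\Delta_k,8\Delta_k)$. At scales $j\le k-3$, every group has mean increment at most $\Delta_j$ in absolute value. We conclude:
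\begin{enumerate}
\item[(i)] the changed stream is $k$-flagged for the second period with probability at least $0.9$;
\item[(ii)] each job of scale $j\le k-3$ in the second period has at most $pM$ flagged streams in expectation, and $pMK\le2\Lambda$.
\end{enumerate}
If screening is off, both statements hold with $p=1$.

We next count the samples used in the second period by jobs of scale at most $k$. There are $4^{k-j}$ jobs of scale $j$. If $j\le k-4$, then $\epsilon\le e_j/4$, so by Lemma \ref{l:test}(a) each such job uses at most $CpM4^j$ samples in expectation. Each job of the remaining scales uses at most $C(M+\lambda)4^j$, since only two of its tests concern the changed stream. The expected total is therefore at most
\[
C4^k(pMK+M+\lambda)\le C4^k\Lambda,
\]
where $C$ does not depend on $C_1$.

If the period ends with no alarm and with the $k$-job unfinished, these jobs have used all of its $Mn4^k\ge4C_1\Lambda4^k$ even steps. For large $C_1$, Markov's inequality bounds the probability of this by $0.1$.

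During one $k$-period, the roundings of a $k$-test satisfy
\[
\sum4^{-r}\le T_k4^{-k-w}+\sum_{j<k}4^{k-j}4^{-(k-j+w)}\le(T_0+K+1)4^{-w}\le\tfrac12 .
\]
By Lemma \ref{l:test}(b), the $k$-test of the changed stream in the correct direction is dismissed with probability at most $0.11$.

If there is no alarm, then the stream was not flagged, or the job was unfinished, or this test was dismissed. The total probability is at most $0.31$. After the change, a new $k$-period starts within $T_k$ steps. Hence the conditional expected delay is at most $5T_k\le C\Lambda/\mu^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:easy}]
Use no screening and no periods. Run jobs one after another, each on all $M$ streams, with $w=\lceil\log_2\lambda\rceil+2$. Only one test is stored at a time, which takes $C(K+\log(M\lambda))$ bits. The false alarm argument is unchanged.

Let $k$ be as in the preceding proof. By Lemma \ref{l:test}(a), a $j$-job has expected length at most $C(M+\lambda)4^j$. The dismissal coin is memoryless, so the same bound holds for the rest of a job in progress at the change. Since $N_j4^{-j-w}\le1/2$, Lemma \ref{l:test}(b) shows that a job of scale $j\ge k$ started after the change raises the alarm with probability at least $0.89$.

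For (a), repeat the $k$-job. For (b), run the jobs of scales $0,1,\dots,K+1$ and then repeat the last one. The expected time to an alarm is then at most
\[
C(M+\lambda)\Big(\sum_{j<k}4^j+\sum_{j\ge k}0.11^{j-k}4^j\Big)\le C(M+\lambda)4^k.\qedhere
\]
\end{proof}

\subsection{Bernoulli Analysis}

\begin{proof}[Proof of Proposition \ref{prop:bern}]
The random signs, a variant of the device in \cite{agrawal}, have mean $0$ before the change and mean $\mu$ after it. The proof of Theorem \ref{thm:upper} applies with $\epsilon=|\mu|$.

For the lower bound, choose $z$ with $1-\Phi(z)=\mu_0$. Feeding $\one\{X_t>z\}$ to a Bernoulli procedure gives a Gaussian procedure with the same memory and run length. A Gaussian shift $\mu\in(0,1]$ becomes a Bernoulli shift
\[
\Phi(z)-\Phi(z-\mu)\ge2^{-K_1}\mu,
\]
for an integer $K_1$ that depends only on $\mu_0$. Apply Theorem \ref{thm:lower} with $K-K_1$ in place of $K$. For $K\ge2K_1$ this reduces $\Lambda$ by at most a factor $2$, and the resulting Bernoulli shift is at least $2^{-K}$.
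\end{proof}

\end{document}
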